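# Signal Diversity and Learning About a Moving State: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasaratha, Golub, and Hak study Bayesian agents who track a Gaussian AR(1) state using private signals and their neighbors' recent actions. Their main theorem concerns stochastic block models with linearly growing degrees and finitely many signal precisions, at least two of which have positive shares in each block. It says that, with high probability, some stationary equilibrium lets every agent do almost as well as if she knew the previous state. We give a short, self-contained proof for any fixed finite memory. We cap the errors that agents inherit from the past, take a steady state, and show that the cap does not bind. The key step adds up agents' first-order conditions and applies a single discrepancy bound for the network. It replaces the path counts, expansions of matrix inverses, and two-period analysis of the original argument.

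## 1 Introduction

Consider a forecaster who reads many colleagues' latest reports on a changing market. Averaging the reports removes their authors' individual mistakes, but leaves the stale information on which all of them relied. Can a population of such forecasters keep up with the market?

Dasaratha, Golub, and Hak (2018, 2023), henceforth DGH, show that it can in large, dense stochastic block models, provided that private signals are diverse. Well-informed and poorly informed neighbors mix news with old information in different proportions, so an observer can cancel the old information by comparing the two groups. The difficulty is that the two groups must have inherited nearly the *same* old information. What they inherit depends on whom they observe and on equilibrium weights, which are not explicit and can be negative.

This paper gives a simpler proof of DGH's theorem. The theorem, and the idea of comparing two groups, are theirs. Our contribution is a direct treatment of the difficulty just described.

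**Technical contributions.** DGH control the covariance of every pair of agents through two rounds of updating. We avoid this in two ways.

1. We work at a single steady state, in which inherited errors are artificially capped. It then suffices to show that the cap is slack, so we never follow a set of covariance matrices through successive best responses to see whether learning stays good.
2. We compare only group averages. A weighted sum of first-order conditions bounds the disagreement between two large groups in one block by the discrepancy between the realized and expected networks. We never solve for optimal weights or differentiate them.

Beyond elementary linear algebra and probability, the proof uses Brouwer's theorem and Hoeffding's inequality.

**Outline.** Sections 2 and 3 recall the model and equilibrium concept. Section 4 states the theorem and explains the argument. Section 5 discusses earlier work, and Section 6 gives two extensions. Appendix A contains the whole proof.

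## 2 Model

**State of the world.** For $t\in\mathbb Z$, the state follows $\theta_t=\rho\theta_{t-1}+\nu_t$, where $0<|\rho|\le1$ and $\nu_t\sim\mathcal N(0,1)$.

**Information and observations.** The nodes are $N=\{1,\dots,n\}$, and node $i$ has neighborhood $N_i\subseteq N\setminus\{i\}$. Let $A_{ij}=1$ if $j\in N_i$ and $A_{ij}=0$ otherwise. Fix a memory length $m\ge1$. Agent $(i,t)$ sees the actions $a_{j,t-1},\dots,a_{j,t-m}$ of each $j\in N_i$. She also sees a private signal $s_{i,t}=\theta_t+\eta_{i,t}$, with $\eta_{i,t}\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i^2>0$. The *shocks* $\nu_t$ and $\eta_{i,t}$ are mutually independent.

**Preferences and best responses.** Agent $(i,t)$ chooses $a_{i,t}$ to minimize her expected squared distance from $\theta_t$. As in DGH, priors are improper; Section 6.2 covers the stationary prior. Against linear strategies, her best response is therefore the combination of $s_{i,t}$ and the forecasts $\rho^\ell a_{j,t-\ell}$ that has the least error variance among those with coefficients summing to one.

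## 3 Equilibrium

### 3.1 Covariance matrices

For $j\in N$ and $0\le\ell<m$, let
$$e^\ell_{j,t}=\rho^\ell a_{j,t-\ell}-\theta_t .$$
These errors form a vector $e_t$, whose covariance matrix we call $V$. We abbreviate a pair $(j,\ell)$ by $\alpha$ or $\beta$, and write $e_{\alpha,t}=e^\ell_{j,t}$ and $A_{i\alpha}=A_{ij}$. In this section $V$ is positive definite and neighborhoods are nonempty.

### 3.2 Best-response weights

The *social signal* of agent $(i,t+1)$ is her best estimate of $\theta_t$ from the actions she sees. Its error and error variance are
$$y_{i,t}=\sum_\alpha W_{i\alpha}e_{\alpha,t},\qquad u_i=\operatorname{Var}(y_{i,t}).$$
The weights $W_{i\alpha}=W^\ell_{ij}$ minimize this variance subject to summing to one and vanishing where $A_{i\alpha}=0$. They are unique and continuous in $V$. The first-order condition is
$$(WV)_{i\alpha}=\operatorname{Cov}(y_{i,t},e_{\alpha,t})=u_i\qquad\text{whenever }A_{i\alpha}=1. \tag{1}$$
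Indeed, the Lagrange condition makes these covariances equal, and averaging them with weights $W_{i\alpha}$ gives $u_i$.

Agent $(i,t)$ forecasts $\theta_t$ by $\rho$ times her social signal, with error $\rho y_{i,t-1}-\nu_t$. She weights this forecast and her private signal by their precisions. Thus errors evolve according to the following equations, with $\lambda=1$:
$$e^0_{i,t}=(1-w_i)(\lambda\rho\,y_{i,t-1}-\nu_t)+w_i\eta_{i,t},\qquad e^\ell_{i,t}=\rho\,e^{\ell-1}_{i,t-1}-\nu_t\quad(\ell\ge1), \tag{2}$$
where
$$w_i=\frac{1+v_i}{1+v_i+\sigma_i^2},\qquad v_i=\lambda^2\rho^2u_i .$$
In particular,
$$\operatorname{Var}(e^0_{i,t})=\frac1{\sigma_i^{-2}+(1+v_i)^{-1}} . \tag{3}$$

The parameter $\lambda\in(0,1]$ is a device for the proof: taking $\lambda<1$ shrinks inherited errors. Let $\Phi_\lambda(V)$ be the covariance matrix of $e_t$ under (2) when $e_{t-1}$ has covariance matrix $V$. Following DGH, we identify a stationary linear *equilibrium* with a fixed point of $\Phi_1$.

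## 4 Conditions for fast information aggregation

An agent who knew $\theta_{t-1}$ and $s_{i,t}$ would have error variance $(\sigma_i^{-2}+1)^{-1}$. DGH measure performance against this number.

**Definition 1.** An equilibrium achieves the *$\varepsilon$-perfect aggregation benchmark* if $(\sigma_i^{-2}+1)\operatorname{Var}(a_{i,t}-\theta_t)\le1+\varepsilon$ at every node $i$.

### 4.1 Diverse signals

The $n$ nodes of the random network $G_n$ are divided into a fixed finite number of *network types*. A node of type $k$ observes another node of type $k'$ with a fixed probability $p_{kk'}$. Links are independent, and may be undirected or directed. Types and signal variances are assigned before the links are drawn. We maintain the assumptions of DGH (2018, Section 4.1):

- Expected degrees grow linearly: each is at least a fixed positive multiple of $n$. This holds, for example, if each type has a positive population share and observes some type with positive probability.
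- Signal variances belong to a fixed finite set.
- Within each network type, two distinct signal variances have shares bounded away from zero as $n\to\infty$.

**Theorem 1** (Dasaratha, Golub, and Hak). *Fix $0<|\rho|\le1$ and $m\ge1$. Under these assumptions there are constants $C,\kappa>0$ such that, for all large $n$, with probability at least $1-e^{-\kappa n}$ the network $G_n$ has an equilibrium achieving the $C/n$-perfect aggregation benchmark.*

In particular, for any $\varepsilon>0$ and all large $n$, the $\varepsilon$-benchmark is achieved in some equilibrium with probability at least $1-\varepsilon$. This is the statement of Theorem 1 in DGH (2018).

**Outline of argument.** By (3), we want an equilibrium with $u_i\le C/n$ for all $i$. We first take a steady state in which $\lambda$ adjusts to keep $\lambda^2u_i\le C/n$, and equals one whenever it can.

Each agent observes two large groups with the same network type and different precisions. Comparing their actions cancels the latest innovation and gives
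$$u_i\le\frac C{2n}+\text{constant}\cdot\lambda^2\operatorname{Var}\big(\text{difference of the groups' average social signals}\big).$$
Because of the cap, this already gives $u_i=O(1/n)$, although with too large a constant. The first-order conditions then force every weight to be $O(1/n)$.

Now add up the first-order conditions of the two groups, with opposite signs. If each link were replaced by its probability, the two groups would face the same problem, and the sum would show that their average social signals coincide. The replacement costs only $O(n^{-3/2})$. Hence $u_i\le C/(2n)+O(n^{-3/2})<C/n$. The cap is slack, and the steady state is an equilibrium.

## 5 Related literature

### 5.1 Learning about a changing state

Frongillo, Schoenebeck, and Tamuz (2011) study a state that follows a random walk, and analyze best responses on the complete network. DGH develop the equilibrium theory for general networks. From DGH we take the formulation through covariance matrices, the use of Brouwer's theorem on those matrices, and the comparison of two signal groups in Step 3. The order $1/n$ is also present in their argument.

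We know of no earlier proof of Theorem 1 other than DGH's. The following comparison refers to Appendix B of their 2018 text.

| | DGH (2018) | This paper |
|---|---|---|
| Network | Five families of counts of neighbors, common neighbors, and paths | A lower bound on neighbor counts and one discrepancy bound |
| Weights | Asymptotic inversion of a block matrix, then a Taylor series of the inverse to all orders | The first-order condition (1) |
| Quantity controlled | Each pairwise covariance, split into type and individual terms | The variance of a difference of two averages |
| Fixed point | A set preserved by two rounds of updating, together with its image | One capped steady state |

### 5.2 Tools

Truncating a map and then showing that the truncation is inactive is the device behind Schaefer's (1955) fixed-point theorem. The discrepancy bound in Step 1 and its proof are standard; see Guédon and Vershynin (2016, Lemma 4.1). Comparing a structured matrix on the edges of a graph with the same matrix on all pairs is familiar from matrix completion (Heiman, Schechtman, and Shraibman, 2014). Dividing by observation probabilities, as we do in Step 5, goes back to Horvitz and Thompson (1952).

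## 6 Discussion and extensions

### 6.1 Other networks

Randomness enters only through properties (N1) and (N2) in Step 1. Replacing $3n^{3/2}$ in (N2) by any $o(n^2)$ changes the bound in Step 5 to $o(1/n)$, which is enough. So the $C/n$-benchmark is also achieved in some equilibrium, for large $n$, along deterministic sequences that have these two properties and no links between types with $p_{kk'}=0$.

Like DGH's theorem, ours concerns the existence of a good equilibrium. We do not address uniqueness, or the extension to sublinear degrees that DGH mention after their theorem.

### 6.2 The stationary prior

Suppose $|\rho|<1$ and agents use the stationary law of the state as their prior. This amounts to letting everyone observe the constant forecast zero. So add an index $*$, with $e_{*,t}=-\theta_t=\rho e_{*,t-1}-\nu_t$ and $A_{i*}=P_{i*}=1$. The proof in Appendix A then needs two changes.

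In Step 2, require $V_{**}=(1-\rho^2)^{-1}$ and leave $z_*$ unrestricted. Steps 3 and 4 are unaffected, since $e_{*,t}$ is independent of all signal noise.

In Step 5, set $D_{**}=0$. The column $\alpha=*$ contributes nothing to (8), and (9) gains one product, $W_{i*}R_{*\alpha}$. Here $W_{i*}=O(1)$ because weights sum to one. Also, (1) gives $\operatorname{Cov}(y_{j,t},\theta_t)=-u_j$, so Lemma 4 gives $\operatorname{Cov}(y_{j,t},\theta_{t-r})=O(1/n)$ for $0\le r<m$. The residual of $e_{*,t}$ is $-\rho^m\theta_{t-m}$, and therefore $R_{*\alpha}=O(1/n)$ for $\alpha\ne*$. The conclusion of Theorem 1 follows as before.

## A Proof of Theorem 1

### A.1 Notation and key notions

Write $\langle X,Y\rangle$ for $\operatorname{Cov}(X,Y)$. Let $P_{ij}=p_{kk'}$ when $i$ and $j$ have network types $k$ and $k'$, and let $P_{i\alpha}=P_{ij}$ for $\alpha=(j,\ell)$. Let $\underline\sigma^2$ be the smallest signal variance and $\Delta$ the smallest gap between distinct signal precisions.

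Throughout, $n$ is large. Constants in $O(\cdot)$ depend only on the fixed parameters, including $\rho$ and $m$. They do not depend on the nodes, the realized network, or the steady state.

We use Hoeffding's (1963) inequality in this form: if $X$ is a sum of independent variables lying in intervals of lengths $b_r$, then $\mathbb P(X-\mathbb EX\ge x)\le\exp(-2x^2/\sum_rb_r^2)$ for $x>0$.

### A.2 Carrying out the steps

#### Step 1: Two properties of the network

**Lemma 1.** *There are $\gamma,\kappa>0$ such that both of the following hold with probability at least $1-e^{-\kappa n}$.*

*(N1) Each $N_i$ contains sets $S_i$ and $T_i$, each of size at least $\gamma n$, that lie in one common network type. The signal variance is constant on each set and differs between them.*

*(N2) For all $f,h\in\mathbb R^n$, we have $|f^\top(A-P)h|\le3n^{3/2}\|f\|_\infty\|h\|_\infty$.*

*Proof.* By the assumptions, there is $\gamma>0$ such that every node expects at least $2\gamma n$ neighbors with each of two variances within some one network type. Hoeffding's inequality shows that (N1) fails with probability at most $2ne^{-2\gamma^2n}$.

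For (N2), bilinearity and symmetry reduce the claim to an upper bound for the $4^n$ pairs $f,h\in\{-1,1\}^n$. For each pair, $f^\top Ah$ is a sum of independent terms with $\sum b_r^2\le2n^2$. It therefore exceeds its mean by $2n^{3/2}$ with probability at most $e^{-4n}$. Its mean differs from $f^\top Ph$ by at most $n$, the contribution of the diagonal. A union bound finishes the proof. ∎

From now on, fix a network that satisfies (N1) and (N2) and has no links of probability zero. Set
$$C=\frac{64}{\gamma\Delta^2\underline\sigma^2}.$$

#### Step 2: A capped steady state

For positive definite $V$, define
$$\lambda(V)=\min\Big\{1,\ \sqrt{C/(n\max\nolimits_iu_i)}\Big\}.$$

**Lemma 2.** *Some positive definite $V$ satisfies $\Phi_{\lambda(V)}(V)=V$.*

*Proof.* Put $d_{j\ell}=\rho^{2\ell}\sigma_j^2/(1+\sigma_j^2)^2$. Let $\mathcal K$ consist of the symmetric matrices $V$ such that, for each $0\le\ell<m$:

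- the diagonal entry at $(j,\ell)$ is at most $\sigma_j^2+\ell$, for every $j$;
- $z^\top Vz\ge\sum_jd_{j\ell}z_{j\ell}^2$ for every $z$ that vanishes at all lags below $\ell$.

Taking $\ell$ to be the first lag at which $z$ is nonzero shows that these matrices are positive definite. So $\mathcal K$ is compact and convex, and it contains $\operatorname{diag}(d_{j\ell})$.

Every $\Phi_\lambda$ maps $\mathcal K$ into itself. For $\ell=0$, the upper bound follows from (3). The lower bound holds because $z^\top e_t$ has the independent summand $\sum_jz_{j0}w_j\eta_{j,t}$, and $w_j\ge1/(1+\sigma_j^2)$. For $\ell\ge1$, both bounds follow from those for $\ell-1$ by the second equation in (2). Brouwer's theorem now applies to the continuous map $V\mapsto\Phi_{\lambda(V)}(V)$. ∎

Fix such a $V$ and the associated $\lambda,W,u,v,w$. Starting (2) from $\mathcal N(0,V)$ gives a stationary Gaussian process. We extend it to all $t\in\mathbb Z$, with each date's shocks independent of everything earlier.

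By construction,
$$v_j\le\lambda^2u_j\le C/n\le1, \tag{4}$$
so the $w_j$ are bounded away from $0$ and $1$. Iterating (2) gives
$$e^\ell_{j,t}=\rho^\ell\Big[(1-w_j)(\lambda\rho\,y_{j,t-\ell-1}-\nu_{t-\ell})+w_j\eta_{j,t-\ell}\Big]-\sum_{0\le r<\ell}\rho^r\nu_{t-r}. \tag{5}$$
Our goal is to show that $\lambda=1$.

#### Step 3: Comparing two groups

**Lemma 3.** *For any node $i$, let $c=\mathbf 1_{S_i}/|S_i|-\mathbf 1_{T_i}/|T_i|$. Then*
$$u_i\le\frac C{2n}+\frac{4\lambda^2}{\Delta^2}\operatorname{Var}(c^\top y_t). \tag{6}$$
*In particular, $u_i=O(1/n)$.*

*Proof.* Let $q_j=w_j/(1-w_j)=(1+v_j)/\sigma_j^2$. Divide the first equation in (2) by $1-w_j$ and sum against $c$. Since $\sum_jc_j=0$, the innovation cancels:
$$\sum_jc_j(1+q_j)e^0_{j,t}=\lambda\rho\,c^\top y_{t-1}+\sum_jc_jq_j\eta_{j,t}.$$
The two terms on the right are independent. By (4), the second has variance at most $8/(\gamma\underline\sigma^2n)$.

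The coefficients on the left sum to $\sum_jc_jq_j$. By (4), this is within $O(1/n)$ of the difference between the groups' precisions, so its absolute value is at least $\Delta/2$. Dividing by it gives weights that are feasible for node $i$, and (6) follows.

Finally, (4) and $\sum_j|c_j|=2$ give $\lambda^2\operatorname{Var}(c^\top y_t)\le4C/n$. ∎

By the Cauchy–Schwarz inequality, every covariance $\langle y_{i,t},y_{j,t'}\rangle$ is now $O(1/n)$.

#### Step 4: No single observation or shock matters much

**Lemma 4.** *For all $i,j$ and $0\le\ell<m$, the quantities $\langle y_{i,t},\nu_{t-\ell}\rangle$, $\langle y_{i,t},\eta_{j,t-\ell}\rangle$, and $W^\ell_{ij}$ are $O(1/n)$.*

*Proof.* We use induction on $\ell$, assuming the claim at all smaller lags (there are none when $\ell=0$). Substituting (5) into (1) gives
$$w_j\langle y_{i,t},\eta_{j,t-\ell}\rangle=(1-w_j)\langle y_{i,t},\nu_{t-\ell}\rangle+O(1/n)\qquad\text{for }j\in N_i. \tag{7}$$
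By Bessel's inequality,
$$\sum_{j\in N_i}\langle y_{i,t},\eta_{j,t-\ell}\rangle^2/\sigma_j^2\le u_i=O(1/n).$$
Since $|N_i|\ge\gamma n$, the left side of (7) is $O(1/n)$ for *some* $j\in N_i$. Hence $\langle y_{i,t},\nu_{t-\ell}\rangle=O(1/n)$, and so the left side of (7) is $O(1/n)$ for *every* $j\in N_i$.

Next, for any node $j$, expanding $y_{i,t}$ by (5) gives
$$\langle y_{i,t},\eta_{j,t-\ell}\rangle=\rho^\ell w_j\sigma_j^2\,W^\ell_{ij}+\sum_{0\le r<\ell}\sum_{j'}\lambda\rho^{r+1}(1-w_{j'})\,W^r_{ij'}\,\langle y_{j',t-r-1},\eta_{j,t-\ell}\rangle .$$
The double sum has at most $mn$ terms. Each is $O(1/n^2)$, by stationarity and the induction hypothesis at lags $r$ and $\ell-r-1$. If $j\in N_i$, the left side is $O(1/n)$, so $W^\ell_{ij}=O(1/n)$. If $j\notin N_i$, then $W^\ell_{ij}=0$, so the left side is $O(1/n)$. ∎

#### Step 5: Large groups of the same network type agree

**Lemma 5.** *The vector $c$ in Lemma 3 satisfies $\operatorname{Var}(c^\top y_t)=O(n^{-3/2})$.*

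*Proof.* Let $D$ be the diagonal matrix with entry $\rho^{2\ell}w_j^2\sigma_j^2$ at $(j,\ell)$, and define
$$M_{i\alpha}=u_i-\big(W(V-D)\big)_{i\alpha}.$$
Condition (1), together with $W_{i\alpha}=0$ when $A_{i\alpha}=0$, says that
$$A_{i\alpha}M_{i\alpha}=D_{\alpha\alpha}W_{i\alpha}\qquad\text{for all }i,\alpha .$$

*(a) Adding up the first-order conditions.* Put $z=W^\top c$, so that $\operatorname{Var}(c^\top y_t)=z^\top Vz$. We have $\sum_\alpha z_\alpha=\sum_ic_i=0$, and $z_\alpha=O(1/n)$ by Lemma 4.

All nodes $i$ with $c_i\ne0$ have the same network type, so for them $P_{i\alpha}$ takes a common value $p_\alpha$. If $p_\alpha>0$, let $g_\alpha=z_\alpha/p_\alpha$. If $p_\alpha=0$, then $z_\alpha=0$, and we let $g_\alpha=0$. In both cases $p_\alpha g_\alpha=z_\alpha$ and $z_\alpha g_\alpha\ge z_\alpha^2$. Therefore
$$\sum_{i,\alpha}c_iA_{i\alpha}M_{i\alpha}g_\alpha=\sum_\alpha D_{\alpha\alpha}z_\alpha g_\alpha\ge z^\top Dz,$$
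$$\sum_{i,\alpha}c_iP_{i\alpha}M_{i\alpha}g_\alpha=c^\top Mz=-z^\top(V-D)z .$$
Subtracting gives the key inequality:
$$\operatorname{Var}(c^\top y_t)\le\sum_{i,\alpha}c_i\,(A_{i\alpha}-P_{i\alpha})\,M_{i\alpha}\,g_\alpha . \tag{8}$$

*(b) Applying the discrepancy bound.* Regress $e_t$ on $\nu_t,\dots,\nu_{t-m+1}$. The coefficients $L_{\alpha r}=\langle e_{\alpha,t},\nu_{t-r}\rangle$ are $O(1)$, because $V\in\mathcal K$. By (5), the residual of $e^\ell_{j,t}$ is $\rho^\ell w_j\eta_{j,t-\ell}$ plus a bounded multiple of the residual of $y_{j,t-\ell-1}$.

The $\eta$ terms have covariance matrix $D$. Two $y$ residuals have covariance $O(1/n)$, since regression does not increase variances. The covariance of a $y$ residual with an $\eta$ term is unchanged by the regression, so it is either zero by timing or $O(1/n)$ by Lemma 4. Thus $V-D=LL^\top+R$, where every entry of $R$ is $O(1/n)$. It follows that
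$$M_{i\alpha}=u_i-\sum_{r=0}^{m-1}\langle y_{i,t},\nu_{t-r}\rangle L_{\alpha r}-\sum_\beta W_{i\beta}R_{\beta\alpha}. \tag{9}$$

This writes $M_{i\alpha}$ as a sum of products $f_ih_\alpha$. By Lemmas 3 and 4, the size $\|f\|_\infty\|h\|_\infty$ is $O(1/n)$ for the first $m+1$ products and $O(1/n^2)$ for the other $mn$. The sizes therefore total $O(1/n)$. Apply (N2) in (8) to each product, one lag at a time. Since $\|c\|_\infty$ and $\|g\|_\infty$ are $O(1/n)$, we get
$$\operatorname{Var}(c^\top y_t)\le3m\,n^{3/2}\,\|c\|_\infty\|g\|_\infty\cdot O(1/n)=O(n^{-3/2}).\qquad∎$$

### A.3 Completing the proof

Lemmas 3 and 5 give
$$\max_iu_i\le\frac C{2n}+O(n^{-3/2})<\frac Cn$$
for large $n$. Hence $\lambda(V)=1$, and $V$ is an equilibrium.[^1] By (3) and (4),
$$(\sigma_i^{-2}+1)\operatorname{Var}(a_{i,t}-\theta_t)=\frac{\sigma_i^{-2}+1}{\sigma_i^{-2}+(1+v_i)^{-1}}\le1+v_i\le1+\frac Cn$$
at every node. Lemma 1 supplies the probability bound. ∎

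[^1]: The fixed point describes play generated by the shocks alone. Write (2) as $e_t=Be_{t-1}+(\text{date-}t\text{ shocks})$. Then $V=B^mV(B^m)^\top+Q$, where $Q$ is the covariance contributed by the last $m$ dates' shocks. If $\ell$ is the first lag at which some $z_{j\ell}\ne0$, then $z^\top e_t$ has a nonzero coefficient on $\eta_{j,t-\ell}$, so $Q$ is positive definite. Hence all eigenvalues of $B$ have modulus less than one, and $e_t$ is a convergent linear series in current and past shocks.
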